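# A Sharp log log Gap between Regularized Maximum Likelihood and Bayes Optimality in Gaussian Labeled-unlabeled Mixtures with Free Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Obuchi found that optimally tuned $\ell_2$-regularized maximum likelihood estimation (RMLE) is nearly Bayes-optimal (BO) for a high-dimensional semi-supervised mixture of two antipodal Gaussians. We determine how far this finding extends to the model with independent Gaussian class centers, which is the usual multi-class model. We study global maximizers of the penalized likelihood in the proportional limit, with a fixed labeled fraction in $(0,1)$.

For two classes, one of weight $\rho\to0$, the worst-case ratio between the estimation errors of tuned RMLE and the BO estimator is $(1+o(1))\log\log(1/\rho)$. The worst case is taken over the sample ratio and the signal-to-noise ratio (SNR). For well-separated classes with polylogarithmic SNR we obtain the exact phase diagram. It contains a region where the labeled data alone give vanishing relative error, while RMLE on all the data does not, whatever the regularization. With logarithmic SNR and suitable sample sizes, the prediction error of tuned RMLE exceeds the BO error by any prescribed power of $1/\rho$. A log log upper bound on the class-averaged estimation error ratio holds for every number of classes.

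**Keywords:** Statistical inference, Semi-supervised learning, Gaussian mixtures

## 1 Introduction

Semi-supervised learning combines labeled data with cheaper unlabeled data. In a generative model, the standard approach treats the missing labels as hidden variables and maximizes a penalized likelihood. In high dimensions classical efficiency theory no longer justifies this approach, so it has to be compared directly with the BO estimator.

Gu and Obuchi [1] made this comparison by state evolution, for two Gaussian clusters centered at $\pm w_0/\sqrt N$. With the ridge parameter tuned, the relative gaps they report are about $0.008$ in mean squared error (MSE) and $0.00007$ in generalization error (GE). The MSE gap decreases as the classes become more imbalanced. They name multi-class problems as the next case to study.

Their model has one unknown vector, so every sample informs both centers. A multi-class model needs a separate center for each class. We show that this change destroys uniform near-optimality already for two classes, even though the model is well specified and the penalty matches the form of the prior. We also determine the size of the loss. The findings of [1] for antipodal centers are not contradicted.

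The loss arises because the center of a class of small weight $\rho$ can be used to fit the noise of a large class. This gains $\frac N2\log\log(1/\rho)$ in log-likelihood, on a thin shell around the large class. A penalty strong enough to prevent it may shrink the rare center almost to zero.

Section 2 reviews earlier work and summarizes the results. Section 3 gives the model and the tools, and Section 4 states the theorems. The longer proofs are in the Appendix.

## 2 Related work and main results

### 2.1 Related work

The BO performance in the antipodal semi-supervised model was computed in [2,3]. Near-optimality of regularized supervised classifiers was studied in [4]. For several free centers, clustering thresholds were studied in [5,6] and supervised convex methods in [7]. Rigorous asymptotics for non-convex generalized linear estimators are available under stability conditions or for large sample ratios [8,9]. These results do not cover a mixture likelihood with free centers. Unlabeled data are known to be harmful under misspecification [10], whereas our model is correctly specified.

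The closest antecedent of our mechanism is Hartigan's observation [11] that the likelihood ratio statistic for a one-dimensional normal mixture diverges under the null hypothesis. It grows like $\log\log n$ in the sample size $n$ [12]. Here the mixture weights are known, and the gain is proportional to the dimension, so it competes with the signal. Atypical projections of Gaussian samples in the proportional limit are studied in [13].

Our proofs use the method of mixtures [14], a second moment estimate amplified by concentration as in [15], and the van Trees inequality [16].

### 2.2 Main results

The first three results concern two free centers, a fixed labeled fraction, and the limit $N\to\infty$ followed by $\rho\to0$. Let $s$ denote the SNR.

- For $\log(1/\rho)\ll s\le\log^C(1/\rho)$, tuned RMLE has a sharp threshold for vanishing relative error at $\frac N{2s}\log\log(1/\rho)$ rare samples. The BO estimator needs only $\gg N/s$ (Theorem 1).
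- The worst-case MSE ratio is $(1+o(1))\log\log(1/\rho)$ (Theorem 2).
- For $s$ of order $\log(1/\rho)$ and suitable sample sizes, the GE exponent of tuned RMLE equals the BO exponent at half the SNR (Theorem 3).

Theorem 4 gives an upper bound for any number of classes and any weights. The lower bounds hold for all nonnegative ridge parameters simultaneously, so they cover data-dependent tuning. No replica-symmetry assumption is made.

## 3 Formulation

### 3.1 Problem setting

There are $K$ classes with known positive weights $\rho_0,\dots,\rho_{K-1}$. The centers $\mu_k\sim\mathcal N(0,sI_N/N)$ are independent, and a sample from class $k$ is $x=\mu_k+\xi$ with $\xi\sim\mathcal N(0,I_N)$. We observe $\alpha_lN$ labeled and $\alpha_uN$ unlabeled samples. Put
$$\alpha=\alpha_l+\alpha_u,\qquad \eta=\alpha_l/\alpha\in(0,1),\qquad \lambda_0=1/s .$$
This is the scaling of [1] with unit noise variance.

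Let $\varphi$ be the standard Gaussian density and $p_\theta=\sum_k\rho_k\varphi(\cdot-\theta_k)$. For $\lambda\ge0$, an RMLE $\hat\theta$ is any global maximizer of
$$\mathcal L_\lambda(\theta)=\frac1N\sum_{\rm labeled}\log\varphi(x_i-\theta_{y_i})+\frac1N\sum_{\rm unlabeled}\log p_\theta(x_i)-\frac\lambda2\sum_k|\theta_k|^2 .$$
We write $\mathrm{MSE}(\lambda)=\sum_k|\hat\theta_k-\mu_k|^2$. As in [1], predictions use the plug-in rule $\arg\max_k\rho_k\varphi(x-\hat\theta_k)$. Its error probability on a new sample is $\mathrm{GE}(\lambda)$.

The Bayes risks are $\mathcal E_k$ for estimating $\mu_k$, $\mathcal E=\sum_k\mathcal E_k$ in total, and $\mathrm{GE}_{\rm BO}$ for prediction.

**Order of limits.** We first let $N\to\infty$ with all other parameters fixed. Statements about the data hold with probability tending to one, and errors that vanish in this limit are omitted. In particular, the vectors $\mathbf e_k=\mu_k/\sqrt s$ are treated as orthonormal. The symbols $O,o,\lesssim,\asymp$ refer to a subsequent limit $\rho\to0$ at fixed $\eta$. They are uniform in $\lambda$ and in the choice of maximizer.

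Let $P_k=\alpha_l\rho_k+\lambda_0$, and let $\tilde\theta_k$ be the posterior mean given the labeled data only. Then $P_k|\tilde\theta_k-\mu_k|^2=1$. At $\lambda=\lambda_0$, the labeled and penalty terms of $\mathcal L_\lambda$ add up to
$$\text{const}-\tfrac12\sum_kP_k|\theta_k-\tilde\theta_k|^2. \tag{1}$$
Revealing all labels, or discarding the unlabeled data, gives
$$\frac\eta{P_k}\le\frac1{\alpha\rho_k+\lambda_0}\le\mathcal E_k\le\frac1{P_k}. \tag{2}$$

For $K=2$ we write $\rho_1=\rho$, call class 1 the rare class, and set
$$\ell=\log\frac{1-\rho}\rho,\qquad h=\log\ell,\qquad u=\alpha\rho s .$$
If $u\to\infty$, then $\tilde\theta_k=\mu_k+o(\sqrt s)$, so the labeled data alone give vanishing relative error.

### 3.2 Soft assignments

Let $x_1,\dots,x_{\beta N}$ be independent with density $p$, where $p$ is $p_\mu$, one of its Gaussian components, or $\varphi$. A soft assignment $m$ gives a probability vector $(m_{ik})_k$ to each sample. Let $a_k=N^{-1}\sum_im_{ik}$, let $\bar x_k$ be the mean of the samples with weights $m_{ik}$, and define
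$$F(m)=\frac1N\sum_{i,k}m_{ik}\log\frac{(a_k/\beta)\,\varphi(x_i-\bar x_k)}{m_{ik}\,p(x_i)} .$$
If $m$ consists of the class posteriors under $p_\theta$, expanding squares gives
$$\frac1N\sum_i\log\frac{p_\theta(x_i)}{p(x_i)}=F(m)-\sum_k\Big(\frac{v_k}2+g_k\Big), \tag{3}$$
where
$$v_k=a_k|\theta_k-\bar x_k|^2,\qquad g_k=a_k\log\frac{a_k}{\beta\rho_k}-a_k+\beta\rho_k\ge0 .$$
Let $\psi(z)=z$ for $z\le1$ and $\psi(z)=1+\log z$ for $z\ge1$.

**Lemma 1.** *Let $\mathcal C$ be the convex hull of a fixed number of points, of norm bounded in $N$ and deterministic given $\mu$. Simultaneously for all $m$,*
$$F(m)\le\tfrac12\sum_k\psi\big(a_k\operatorname{dist}(\bar x_k,\mathcal C)^2\big).$$

Consider in particular standard Gaussian vectors $\xi_i$ and weights $m_i\in[0,1]$, with mass $a=N^{-1}\sum m_i$ and weighted mean $\bar\xi$. Put $y=a|\bar\xi|^2$, and let $S$ be the sum of the binary entropies of the $m_i$, divided by $N$. Apply Lemma 1 to $(m_i,1-m_i)$, with $\mathcal C$ the segment from $0$ to a fixed point $\delta_0$. Using $\psi(z)\le z$ for the complementary weights, we obtain
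$$\frac y2+S\le\frac12\psi\big(a|\bar\xi-\delta_0|^2\big)+a\log\frac{e\beta}a. \tag{4}$$
Taking $\delta_0=0$ and using $\psi(y)\le1+y/2$ gives
$$y\le3+4a\log(e\beta/a). \tag{5}$$

### 3.3 The likelihood gain of a spurious cluster

For $\beta N$ independent standard Gaussian vectors, define
$$G(\delta)=\frac1N\sum_i\log\Big(1+e^{\xi_i\cdot\delta-|\delta|^2/2-\ell}\Big).$$
This is the gain on the majority samples when the rare center is placed at displacement $\delta$ from the majority center.

**Proposition 2.** *Suppose $\ell\to\infty$ and $\ell^{-C}\le\beta e^{-\ell}\le\ell^{-1/C}$ for a constant $C$.*

*(a) For each fixed $\delta_0$ of norm bounded in $N$, and all $\delta$,*
$$G(\delta)\le\min\{h/2,\ \log_+|\delta-\delta_0|\}+O(1).$$

*(b) For each $\varepsilon>0$, $G(\delta)=O_\varepsilon(1)$ whenever $\big||\delta|/\sqrt{2\ell}-1\big|\ge\varepsilon$.*

*(c) For each fixed unit vector $\mathbf e$ and each $R\in[1,\sqrt\ell]$, some $\delta$ satisfies*
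$$|\delta-\sqrt{2\ell}\,\mathbf e|\le3R,\qquad G(\delta)\ge\log R-o(h).$$

### 3.4 The effective objective

For $K=2$, consider the regime
$$2\ell/s\to r^2<\infty,\qquad s\le\ell^{C},\qquad u\to\infty,\qquad u=O(h). \tag{6}$$
Let $\nu=\lambda/(\alpha\rho)$, $c=1/(1+\nu)$ and $q(t)=t\cdot\mathbf e_1-|t|^2/2$. Define
$$f_\nu(t)=\eta q(t)+(1-\eta)\Big(q(t)+\frac{1-r^2}2\Big)_+-\frac\nu2|t|^2,\qquad \Sigma=\{t:|t-\mathbf e_0|=r\}.$$
We will use the identity
$$q(t)-\frac\nu2|t|^2=\frac c2-\frac{|t-c\mathbf e_1|^2}{2c}. \tag{7}$$

**Lemma 3.** *Assume (6). For all $\lambda\ge0$, we have $\hat\theta_0=c_0\mu_0+O(1)$ for some $c_0\in[0,1]$, $|\hat\theta_1|=O(\sqrt s)$, and $\lambda|\hat\theta_1|^2=O(\ell)$.*

*If $\lambda\le\ell$, then $|\hat\theta_0-\mu_0|\le\rho^{1/3}$ and, uniformly for bounded $t$,*
$$\mathcal L_\lambda(\hat\theta_0,\sqrt s\,t)=\mathrm{const}+uf_\nu(t)+\tilde G(t)+o(u).$$
*The function $\tilde G$ has the following properties:*

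1. *$0\le\tilde G\le h/2+O(1)$.*
2. *$\tilde G(t)=O_\varepsilon(1)$ if $\operatorname{dist}(t,\Sigma)\ge\varepsilon$.*
3. *Every point of $\Sigma\cap\operatorname{span}(\mathbf e_0,\mathbf e_1)$ is within $o(1)$ of a point where $\tilde G\ge h/2-o(h)$.*

Write $\hat t=\hat\theta_1/\sqrt s$. If $\lambda\ge\ell$, the lemma gives $\hat t=o(1)$. If $\lambda\le\ell$ and $\hat t$ stays away from $\Sigma$, then $\tilde G(\hat t)=o(u)$. Hence
$$f_\nu(\hat t)\ge\max f_\nu-o(1),\qquad\text{and so}\qquad\nu|\hat t|^2=O(1). \tag{8}$$

## 4 Theoretical results

### 4.1 Phase diagram of RMLE

**Theorem 1.** *Let $K=2$, $\rho\to0$, $\ell\ll s\le\ell^C$ and $u/h\to U\in(0,\infty)$. For each $\varepsilon>0$ and all $\lambda\ge0$,*
$$\hat\theta_1=\begin{cases}c\mu_1+o(\sqrt s)&\text{if }U(c+1/c)\ge1+\varepsilon,\\ \mu_0+o(\sqrt s)&\text{if }U(c+1/c)\le1-\varepsilon.\end{cases}$$
*Moreover $\mathcal E/s\to0$, whereas*
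$$\inf_{\lambda\ge0}\frac{\mathrm{MSE}(\lambda)}s\to(1-c_*)^2,\qquad c_*=\begin{cases}\dfrac{1-\sqrt{1-4U^2}}{2U}&U<1/2,\\[1mm]1&U\ge1/2.\end{cases}$$

*Proof.* The case $\lambda>\ell$ follows from Lemma 3, so let $\lambda\le\ell$. Here $r=0$ and $\Sigma=\{\mathbf e_0\}$.

The function $f_\nu$ is the maximum of $q-\nu|t|^2/2+(1-\eta)/2$ and $\eta q-\nu|t|^2/2$. By (7), the second expression is at most $\eta c/2$. Thus $\max f_\nu=(c+1-\eta)/2$, and all near-maximizers are near $c\mathbf e_1$. By (8), $\hat t$ is always within $o(1)$ of $c\mathbf e_1$ or of $\mathbf e_0$.

Since $f_\nu(\mathbf e_0)=-(\eta+\nu)/2$, for $t=\mathbf e_0+o(1)$ we have
$$\max f_\nu-f_\nu(t)=(1+o(1))\,\frac{c+1/c}2 .$$
The largest value of $\tilde G/u$ near $\mathbf e_0$ is $1/(2U)+o(1)$. Comparing these two quantities gives the phases.

The relative error is $(1-c)^2$ in the first phase, for bounded $\nu$, and $2$ in the second. For $\nu\to\infty$ it is at least $1-o(1)$. Finally, $c_*$ is the largest $c\le1$ with $U(c+1/c)\ge1$. The statement about $\mathcal E$ follows from (2). ∎

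The transition is discontinuous, and its location does not depend on $\eta$. For $U<1/2$, any fixed fraction of unlabeled data therefore prevents vanishing relative error. As $U\to0$, tuned RMLE estimates the rare center no better than the zero vector does.

### 4.2 Comparison of RMLE and the BO estimate

**Theorem 2.** *Let $K=2$, fix $\eta\in(0,1)$, and let $\rho\to0$.*

*(i) Uniformly over $\alpha,s>0$, $\ \mathrm{MSE}(\lambda_0)\le(1+o(1))\,h\,\mathcal E$.*

*(ii) Fix $\varepsilon\in(0,1)$, and take $s=2\ell$ and $u=(1-\varepsilon)h/(\sqrt2-1)^2$. Then*
$$\inf_{\lambda\ge0}\mathrm{MSE}(\lambda)\ge(1-\varepsilon-o(1))\,h\,\mathcal E .$$

The worst-case ratio is thus $(1+o(1))\log\log(1/\rho)$. To leading order, tuning does not improve this worst case over the choice $\lambda=\lambda_0$.

The ratio of prediction errors can be much larger. Define $\kappa(x)=(1+x)^2/(4x)$ for $x\ge1$ and $\kappa(x)=1$ for $x\le1$.

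**Theorem 3.** *Let $K=2$, $\rho\to0$, $s/\ell\to\vartheta\in(1,\infty)$, $u\to\infty$ and $u=o(h)$. Then*
$$\mathrm{GE}_{\rm BO}=\rho^{\kappa(\vartheta)+o(1)},\qquad\inf_{\lambda\ge0}\mathrm{GE}(\lambda)=\rho^{\kappa(\vartheta/2)+o(1)} .$$
*The first exponent is attained using only the labeled data.*

For $\vartheta\ge2$ the ratio is $\rho^{-(\vartheta^2-2)/(8\vartheta)+o(1)}$, and this power is unbounded in $\vartheta$.

### 4.3 An upper bound for any number of classes

**Theorem 4.** *There is an absolute constant $C$ with the following property. For any $K$, weights, $\alpha$, $s$ and $\eta$, let*
$$H=\min\Big\{\frac1K\sum_k\log\Big(\frac1\eta+\log\frac1{\rho_k}\Big),\ \log\Big(1+\frac1{\eta K\min_k\rho_k}\Big)\Big\}.$$
*Then RMLE with $\lambda=\lambda_0$ satisfies*
$$\frac\eta K\sum_k\frac{|\hat\theta_k-\mu_k|^2}{\mathcal E_k}\le\frac1K\sum_kP_k|\hat\theta_k-\mu_k|^2\le H+C(1+\sqrt H).$$

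For equal weights, the class-averaged error ratio is therefore bounded by a function of $\eta$ alone. At a fixed labeled fraction, an unbounded ratio requires imbalance.

## 5 Conclusion

With free centers and a fixed labeled fraction, the near-optimality of RMLE in estimation error extends up to a log log factor in the smallest class weight. For two classes this factor is attained, with leading constant one. In prediction error the loss can be polynomial.

The lower bounds are asymptotic, and $\log\log(1/\rho)$ grows very slowly, so we make no claim about moderate imbalance. They concern the global maximizer and its plug-in rule. They do not apply to rescaled estimators or to local optima found by an iterative algorithm. Indeed, Appendix A.5 shows that one pseudo-labeling step has asymptotically BO estimation error in the example of Theorem 2(ii). The sharp worst case for a vanishing labeled fraction remains open.

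## A Appendix

### A.1 Proof of Lemma 1

Fix weights $w_k$, points $c_k\in\mathcal C$ and numbers $R_k\ge0$. Draw $\theta_k\sim\mathcal N(c_k,R_kI/N)$ independently, and set
$$Z=\mathbb E_\theta\prod_i\frac{\sum_kw_k\varphi(x_i-\theta_k)}{p(x_i)} .$$
The expectation of $Z$ over the sample is one. By Markov's inequality, $Z\le e^{\sqrt N}$ simultaneously for polynomially many choices of $(w,c,R)$.

Jensen's inequality bounds the logarithm of the $i$th numerator below by $\sum_km_{ik}\log(w_k\varphi(x_i-\theta_k)/m_{ik})$. The remaining integral is Gaussian. With $z_k=a_k|\bar x_k-c_k|^2$, it gives, for every $m$,
$$F(m)\le\frac{\log Z}N+\sum_ka_k\log\frac{a_k}{\beta w_k}+\frac12\sum_k\Big[\log(1+a_kR_k)+\frac{z_k}{1+a_kR_k}\Big].$$
The bracket equals $\psi(z_k)$ at $R_k=(z_k-1)_+/a_k$. This value is at most $\max_i|x_i-c_k|^2\le2N$. Rounding it up to a multiple of $1/N$ costs at most $\beta/N$.

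Take $w_k\propto1+\lceil Na_k/\beta\rceil$, which makes the first sum at most $2K\beta/N$. Take the $c_k$ from a $1/N$-net of $\mathcal C$. This suffices because $x\mapsto\psi(a_kx^2)$ is $2\sqrt\beta$-Lipschitz. Only polynomially many choices occur. ∎

### A.2 Proof of Proposition 2

Write $b=\beta e^{-\ell}$.

**(a)** Let $m_i$ be the logistic function of the $i$th exponent in $G(\delta)$. Then $G=y/2-a|\delta-\bar\xi|^2/2-a\ell+S$, and (4) gives
$$0\le G(\delta)\le\frac12\psi\big(a|\bar\xi-\delta_0|^2\big)-\frac a2|\delta-\bar\xi|^2-a\log\frac a{eb}. \tag{9}$$
By (5), $y\le3+4a\ell+4b$. Taking $\delta_0=0$ in (9), we get
$$a\log\frac a{eb}\le\frac h2+\frac12\log(1+a)+O(1).$$
Since $\log(1/b)\ge h/C$, this forces $a=O(1)$. Also $-a\log(a/eb)\le b$, so $G\le h/2+O(1)$.

For general $\delta_0$, insert $a|\bar\xi-\delta_0|^2\le2a|\delta-\bar\xi|^2+O(|\delta-\delta_0|^2)$ into (9). The negative quadratic term absorbs the logarithm of the first summand, which proves the other bound.

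**(b)** We have $\log(1+e^x)\le x_++2e^x/(1+e^x)$. Since the logistic weights have mass $O(1)$,
$$G\le G_++O(1),\qquad G_+=\frac1N\sum_i\big(\xi_i\cdot\delta-|\delta|^2/2-\ell\big)_+ .$$
Now let $m$ be the indicator of the positive terms. By (4),
$$2G_++a|\delta-\bar\xi|^2=y-2a\ell\le\psi(y)+2 .$$
If $G_+$ is large, then so is $y$. Dividing by $y=a|\bar\xi|^2$ shows that $2\ell/|\bar\xi|^2$ is close to one and $|\delta-\bar\xi|/|\bar\xi|$ is close to zero. This proves (b).

**(c)** Fix $\tau>0$ and let $\gamma=\log R-\tau h$. It suffices to reach $G\ge\gamma-o(1)$, and we may assume $\gamma>0$. Put
$$a=h^{-2},\qquad j=\lfloor aN\rfloor,\qquad T^2/2=\ell+\gamma/a,\qquad p_1=Q(T),\qquad\omega=\frac a{\beta p_1},$$
where $Q$ is the Gaussian tail function. Since $p_1\ge e^{-T^2/2}/(3T)$ and $\log(1/b)=O(h)$,
$$\log(1+\omega)\le\gamma/a+O(h)=O(h^3). \tag{10}$$

For $\zeta$ uniform on the unit sphere of $\mathbf e^\perp$, let
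$$w=\sqrt{1-R^2/\ell}\;\mathbf e+(R/\sqrt\ell)\,\zeta .$$
Let $Z$ be the average over $\zeta$ of the number of $j$-element sets $I$ such that $\xi_i\cdot w\ge T$ for all $i\in I$.

For two directions $w,w'$, let $p_2$ be the probability that one Gaussian vector satisfies both inequalities. Adding the inequalities and using that $e^{x^2/2}Q(x)$ decreases, we get
$$p_2/p_1\le e^{-T^2(1-w\cdot w')/4}\le e^{-R^2(1-\zeta\cdot\zeta')/2}.$$
The intersection size $J$ of two random $j$-element sets is hypergeometric. The expectation of a convex function of $J$ is at most its value under sampling with replacement [17, Theorem 4]. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big(\frac{p_2}{p_1^2}\Big)^J\le\mathbb E_{\zeta,\zeta'}\Big(1+\omega e^{-R^2(1-\zeta\cdot\zeta')/2}\Big)^j .$$

Where $1-\zeta\cdot\zeta'\ge\ell^\tau/R^2$, the integrand is at most $e^{j/\ell^2}$, by (10). The remaining spherical cap has measure at most $\exp\{-N(\log R-\tau h/2-O(1))\}$. On it the integrand is at most $e^{N(\gamma+o(1))}$, so the cap contributes at most one. Hence $\mathbb P(Z>0)\ge\frac12e^{-j/\ell^2}$.

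The variable $Y=\max_{w,I}j^{-1/2}\sum_{i\in I}\xi_i\cdot w$ is a 1-Lipschitz function of the Gaussian sample, and $Z>0$ implies $Y\ge T\sqrt j$. Gaussian concentration now gives $Y\ge(T-2/\ell)\sqrt j$ with probability tending to one. For a maximizing $w$,
$$G(Tw)\ge a(T^2/2-\ell)-2aT/\ell=\gamma-o(1).$$
Finally, $|Tw-\sqrt{2\ell}\,\mathbf e|\le2R+o(1)$. ∎

### A.3 Proof of Lemma 3

We first record two bounds that do not need (6). Let $m$ consist of the posteriors under $\hat\theta$ for unlabeled samples and the class indicators for labeled samples. Let $A_k\ge\alpha_l\rho_k$ be the total masses. Stationarity and (5) give
$$\hat\theta_k=\frac{A_k}{A_k+\lambda}(\bar\mu_k+\bar\xi_k),\qquad|\bar\xi_k|^2\le\frac3{A_k}+4\log\frac e{\eta\rho_k}, \tag{11}$$
where $\bar\mu_k$ and $\bar\xi_k$ are the weighted means of the true centers and of the noise.

If $\alpha\rho\le1$, the noise matrix of the rare samples has operator norm at most $3\sqrt N$. Thus
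$$\frac1N\sum_{i\ \rm rare}|\xi_i\cdot x|\le3\sqrt{\alpha\rho}\,|x|\qquad\text{for all }x. \tag{12}$$

Now assume (6). Since $\bar\mu_0=\mu_0+O(\rho\sqrt s)$, (11) proves the first two claims of the lemma.

**Comparison with a single center.** Split the majority samples into three weighted groups: labeled, unlabeled and assigned to class 0, and unlabeled and assigned to class 1. Let $A$ and $\bar x$ be their overall mass and mean, and let $a_1$ be the mass of the last group. Put
$$\bar\theta=(1-a_1/A)\hat\theta_0+(a_1/A)\hat\theta_1 .$$
We compare $\hat\theta$ with $(\bar\theta,0)$, measuring each log-likelihood term relative to $\log\varphi(\xi_i)$.

By (12), the rare samples contribute $O(u)$ at both points.

For the unlabeled majority samples, use (3) and Lemma 1 with $\mathcal C=\{\mu_0\}$. By (5), $F\le O(\log\alpha)=O(\ell)$. The labeled majority samples gain $O(1)$ at their own mean. By convexity, the three quadratic losses add up to at least $A|\bar\theta-\bar x|^2/2$. The majority contribution at $\hat\theta$ is therefore at most
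$$O(\ell)-g_1-A|\bar\theta-\bar x|^2/2 .$$
At $(\bar\theta,0)$ it is at least $-A|\bar\theta-\bar x|^2/2-O(\alpha\rho)$.

Since $a_1/A\le1-\eta$, we have $|\bar\theta|^2\le|\hat\theta_0|^2+(1-\eta)|\hat\theta_1|^2$. Optimality of $\hat\theta$ yields
$$g_1+\eta\lambda|\hat\theta_1|^2/2=O(\ell).$$
This proves the third claim. It also gives $a_1=O(\ell)$, and hence $A_1=O(\ell)$.

Consequently $A_0\bar\xi_0=N^{-1}\sum_i\xi_i-A_1\bar\xi_1$ has norm $O(\sqrt\alpha+\ell\sqrt s)$. As $\alpha=\rho^{-1+o(1)}$, (11) gives $|\hat\theta_0-\mu_0|\le\rho^{1/3}$ for $\lambda\le\ell$.

**The expansion.** Hold $\hat\theta_0$ fixed, and put $\theta_1=\sqrt s\,t$ and $\delta=\theta_1-\hat\theta_0$. Up to a constant, an unlabeled sample contributes
$$\log\big(1+e^{(x_i-\hat\theta_0)\cdot\delta-|\delta|^2/2-\ell}\big).$$
For a rare sample the exponent is $s\big(q(t)+(1-r^2)/2+o(1)\big)+\xi_i\cdot\delta$. By (12), these samples, the labeled rare samples and the penalty add up to $uf_\nu(t)+o(u)$, apart from a constant.

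Let $\tilde G$ be the contribution of the unlabeled majority samples. Since $|(\mu_0-\hat\theta_0)\cdot\delta|\le1$, it lies between the versions of $G(\delta)$ with $\ell+1$ and $\ell-1$ in place of $\ell$. Proposition 2 applies because $\beta e^{-\ell}\asymp u/s$. Parts (a) and (b) give properties 1 and 2. Part (c), with $R=\sqrt\ell/h$ and a $1/h$-net of directions in $\operatorname{span}(\mathbf e_0,\mathbf e_1)$, gives property 3. ∎

### A.4 Proof of Theorem 4

Apply (3) to all unlabeled samples, with $p=p_\mu$ and $\theta=\hat\theta$. Let $\mathcal C$ be the convex hull of the true centers, and put
$$d_k=P_k|\hat\theta_k-\tilde\theta_k|^2,\qquad X_k=d_k+v_k+2g_k,\qquad z_k=a_k\operatorname{dist}(\bar x_k,\mathcal C)^2 .$$
The inequality $\mathcal L_{\lambda_0}(\hat\theta)\ge\mathcal L_{\lambda_0}(\mu)$, together with (1) and Lemma 1, gives
$$\sum_kX_k\le2K+\sum_k\log(1+z_k). \tag{13}$$
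The triangle inequality, and (5) applied to the noise, give respectively
$$z_k\le3v_k+3\frac{a_k}{P_k}(d_k+1),\qquad z_k\le3+4a_k\log\frac{e\alpha_u}{a_k}.$$

If $a_k\le8\alpha_u\rho_k$, then $a_k/P_k\le8/\eta$, and we use the first bound. Otherwise $g_k\ge a_k$ and $\log(e\alpha_u/a_k)\le\log(1/\rho_k)$, and we use the second. In both cases
$$1+z_k\le C\Big(\frac1\eta+\log\frac1{\rho_k}\Big)(1+X_k).$$
The first bound also gives $1+z_k\le C(1+a_k/P_k)(1+X_k)$, and the average of $a_k/P_k$ is at most $1/(\eta K\min_k\rho_k)$.

Insert either estimate into (13) and apply Jensen's inequality. The average $\bar X$ of the $X_k$ satisfies $\bar X\le H+C+\log(1+\bar X)$. Hence $\bar X\le H+\log(1+H)+C'$. Finally,
$$\frac1K\sum_kP_k|\hat\theta_k-\mu_k|^2\le\big(1+\sqrt{\bar X}\big)^2 .$$
The first inequality of the theorem follows from (2). ∎

### A.5 Proofs of Theorem 3 and Theorem 2(ii)

We pass to subsequences freely, allowing $\lambda$ to vary with $\rho$.

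**Theorem 3.** Consider two unit-variance normal laws on the line, with weights $1-\rho,\rho$ and with means at distance $\sqrt{2x\ell}$. The optimal threshold is at distance $(1+x)\sqrt{\ell/(2x)}$ from the majority mean. Gaussian tail estimates give the error $\rho^{\kappa(x)+o(1)}$. Changing the separation or the threshold by $o(\sqrt\ell)$ preserves this exponent.

Since $|\mu_1-\mu_0|^2=2s$, the rule that knows the centers has exponent $\kappa(\vartheta)$. So does the plug-in rule of $\tilde\theta$. This proves the BO statement.

For RMLE, we claim that $\hat t$ approaches either $\Sigma$ or $0$. Suppose $\lambda\le\ell$ and $\hat t$ stays away from $\Sigma$. Since $h/u\to\infty$, property 3 rules out bounded $\nu$. Then (8) gives $\hat t\to0$. For $\lambda>\ell$ we already know that $\hat t\to0$. There are thus three cases.

- If $\hat t$ approaches $\Sigma$ and $\lambda\le\ell$, then $|\hat\theta_1-\hat\theta_0|=(1+o(1))\sqrt{2\ell}$. The decision boundary is at distance $(1+o(1))\sqrt{2\ell}$ from $\mu_0$. The majority class alone contributes error $\rho^{1+o(1)}$.
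- If $\hat t\to0$ and $c_0$ stays bounded away from zero, the unit normal of the boundary is $-\mathbf e_0+o(1)$. The projected means are $(1+o(1))\sqrt s$ apart, so the error is at least $\rho^{\kappa(\vartheta/2)+o(1)}$.
- If $\hat t\to0$ and $c_0\to0$, the prior term $-\ell$ dominates. Almost all rare samples are misclassified, and the error is at least $(1-o(1))\rho$.

As $\kappa\ge1$, the lower bound follows. At $\lambda=\ell$ we have $\hat\theta_0=\mu_0+o(1)$ and $\hat\theta_1=O(1)$, which attains it. ∎

**Theorem 2(ii).** Here $r=1$, so $0\in\Sigma$ and $f_\nu=\max(q,\eta q)-\nu|t|^2/2\le c/2$. By (7), at the point of $\Sigma$ nearest to $c\mathbf e_1$, the function $f_\nu$ falls short of $c/2$ by at most
$$\frac{(\sqrt{1+c^2}-1)^2}{2c}\le\frac{(\sqrt2-1)^2}2=(1-\varepsilon)\frac h{2u}.$$
For bounded $\nu$, property 3 therefore forces $\hat t$ to approach $\Sigma$. For $\nu\to\infty$ the same conclusion follows from (8) or Lemma 3, because $0\in\Sigma$. The distance from $\mathbf e_1$ to $\Sigma$ is $\sqrt2-1$. Hence
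$$\mathrm{MSE}(\lambda)\ge\big((\sqrt2-1)^2-o(1)\big)s\qquad\text{for all }\lambda\ge0 .$$

It remains to show that $\mathcal E\le(1+o(1))s/u$. Classify the unlabeled samples with the plug-in rule of $\tilde\theta$. Its error probabilities are $\rho^{9/8+o(1)}$ on class 0 and $\rho^{1/8+o(1)}$ on class 1. Average the samples classified as rare together with the labeled rare samples. There are $(1+o(1))\alpha\rho N$ of them.

Given the labeled data and the centers, the selected samples are independent, with mean within $\rho^{1/8+o(1)}$ of $\mu_1$. They are standard Gaussian orthogonally to the span of $\mu_0,\mu_1,\tilde\theta_1-\tilde\theta_0$. The squared error of the average is therefore $(1+o(1))/(\alpha\rho)=(1+o(1))s/u$.

Projecting onto the ball of radius $2\sqrt s$ gives the same bound in expectation. Finally, $\mathcal E_0=O(1/\alpha)$ is negligible. ∎

### A.6 Proof of Theorem 2(i)

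Set $\lambda=\lambda_0$, and write
$$P=P_1,\qquad b=\alpha_u\rho,\qquad D=|\hat\theta_1-\mu_1|,\qquad D_0=|\hat\theta_0-\mu_0| .$$
Suppose the claim fails. Then there are $\varepsilon>0$ and a sequence of parameters with $\rho\to0$ such that
$$D^2+D_0^2>(1+\varepsilon)h\mathcal E \tag{14}$$
holds with probability not vanishing in $N$. We work on realizations that also satisfy the high-probability bounds used below.

**Step 1: the scales.** Theorem 4 gives $PD^2+P_0D_0^2\le(1+o(1))h$. We have $P_0\ge P$ and $\mathcal E\ge1/(P+b)\ge\eta/P$, so (14) forces $b\asymp P$. It follows that
$$P_0\gtrsim P/\rho,\qquad D_0^2\lesssim\rho h/P,\qquad(\eta-o(1))h\le PD^2\le(1+o(1))h .$$

We claim that $D^2>\ell^{\eta/2}$. In A.4 we have $X_k=O(h)$, $z_0=O(h)$, $a_1\le8b+g_1$ and $z_1\le2v_1+2a_1D^2$. If $D^2\le\ell^{\eta/2}$, then $z_1=O(h\ell^{\eta/2})$. Then (13) gives $PD^2\le\eta h/2+o(h)$, a contradiction. In particular, $b\lesssim h\ell^{-\eta/2}$.

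**Step 2: the rare center is not far inside the shell.** Reveal $\mu_0$. The van Trees inequality [16] states that $\mathcal E_1\ge N^2/\mathcal I$, where $\mathcal I$ is the expected squared norm of the $\mu_1$-gradient of the joint log-density of $\mu_1$ and the data.

The prior and the labeled data contribute $N^2P$ to $\mathcal I$. An unlabeled sample has score $m(x)(x-\mu_1)$, where $m(x)$ is its posterior probability of being rare under $p_\mu$. The second moment of this score is $\rho\,\mathbb E[m(x)|\xi|^2\mid\text{rare}]$. Thus
$$\mathcal E\ge\frac1{P+b\chi},\qquad\chi=\mathbb E\,\frac1{1+e^{\ell-s-\sqrt{2s}Z}},\quad Z\sim\mathcal N(0,1).$$
As in Step 1, (14) forces $\chi\gtrsim1$. Hence $s\ge\ell-O(\sqrt\ell)$, that is,
$$\Delta:=\sqrt{2s}-\sqrt{2\ell}\ge-O(1).$$

**Step 3: $\Delta\ge(1-o(1))D$.** Pass to a subsequence on which either $s/\ell\to\infty$ or $s=O(\ell)$. In the first case, (11) gives $D\le\sqrt{2s}+O(\sqrt\ell+P^{-1/2})$. This proves the claim, since $P^{-1/2}=o(D)$.

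In the second case, $D$ is polylogarithmic in $1/\rho$ and $D_0\le\rho^{1/3}$. Also $\ell^{-1}\lesssim b\lesssim h\ell^{-\eta/2}$. The comparison with $G$ from A.3 is therefore valid, and Proposition 2 applies. Use part (c) in the direction of $\mu_1-\mu_0$, with
$$R=\min\{\sqrt{h/P},\sqrt\ell\}/h .$$
It supplies a point $\theta'=\hat\theta_0+\delta$ with $|\theta'-\mu_1|\le|\Delta|+o(D)$.

Suppose $|\Delta|\le(1-\tau)D$ along a subsequence, for some fixed $\tau>0$. Replacing $\hat\theta_1$ by $\theta'$ has three effects.

- The labeled and penalty terms (1) increase by $\gtrsim PD^2\asymp h$.
- The unlabeled majority terms decrease by at most $o(h)$. Indeed, by Proposition 2(a) with $\delta_0=\mu_1-\mu_0$, their gain at $\hat\theta_1$ is at most $\log R+o(h)$.
- Each unlabeled rare term is an increasing 1-Lipschitz function of $\xi_i\cdot(\theta_1-\mu_1)-|\theta_1-\mu_1|^2/2$. The distance to $\mu_1$ has decreased, so by (12) these terms lose at most $O(\sqrt bD)=O(\sqrt h)$.

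This contradicts optimality, so $|\Delta|\ge(1-o(1))D$. Since $D\to\infty$, Step 2 shows that $\Delta$ is positive.

**Step 4: the unlabeled rare samples also constrain the error.** For $k=0,1$, let
$$\Lambda_k(\theta)=\frac1N\sum_{i\text{ unlabeled, of class }k}\log\frac{p_\theta(x_i)}{\rho_k\varphi(x_i-\mu_k)} .$$
Both are nonnegative at $\theta=\mu$. Optimality and (1) give
$$PD^2/2\le\Lambda_0(\hat\theta)+\Lambda_1(\hat\theta)+O(\sqrt h). \tag{15}$$

Apply (3) and Lemma 1 to the unlabeled majority samples, with $\mathcal C=\{\mu_0\}$. With $y_k=a_k|\bar x_k-\mu_0|^2$, we obtain
$$\Lambda_0(\hat\theta)\le O(b)+\tfrac12\big(\psi(y_0)-v_0\big)+\tfrac12\psi(y_1)-g_1 .$$
Here $y_0\le2v_0+2\alpha D_0^2=2v_0+O(h)$. By (5), $y_1=O(1+a_1\ell)$. Also $g_1\ge a_1\log a_1-a_1$, because $b\le1$. Therefore
$$\Lambda_0(\hat\theta)\le h/2+O(\log h).$$

A term of $\Lambda_1(\hat\theta)$ is at most $\log2$ plus the larger of
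$$\xi_i\cdot(\hat\theta_1-\mu_1)-D^2/2\qquad\text{and}\qquad\ell+\xi_i\cdot(\hat\theta_0-\mu_1)-|\hat\theta_0-\mu_1|^2/2 .$$
By (12), deleting $\xi_i\cdot(\hat\theta_1-\mu_1)$ and $\xi_i\cdot(\hat\theta_0-\mu_0)$ changes the normalized sum by $O(\sqrt h)$. The second expression is then at most $\ell-s+\sqrt{2s}(Z_i+D_0)$, where the $Z_i=\xi_i\cdot(\mu_0-\mu_1)/\sqrt{2s}$ are independent standard normals.

Fix $\tau\in(0,1)$. We have $s-\ell\ge\Delta\sqrt{2s}/2\ge\Delta^2/2$ and $D_0=o(\Delta)$. By Step 3, both expressions are eventually at most
$$-(1-\tau)D^2/2+\sqrt{2s}\,(Z_i-\tau\Delta/5)_+ .$$
By the law of large numbers, the last terms contribute at most $b\sqrt{2s}\,e^{-\tau^2\Delta^2/50}$. This is $o(1)$, since $\sqrt{2s}=\Delta+\sqrt{2\ell}$ and $\Delta\gtrsim\ell^{\eta/4}$.

Now (15) gives
$$\big(P+(1-\tau)b\big)D^2\le(1+o(1))h .$$
Since $\mathcal E\ge1/(P+b)$ and $D_0=o(D)$, this contradicts (14) for small $\tau$. ∎
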